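\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\smin}{s_{\min}}

\title{A short analysis of online preemptive scheduling\\
on jobs with linear and exponential penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online preemptive scheduling of $n$ jobs on one machine, in unit time
steps, where each job's penalty is either linear in its flow time or exponential
with a common base $x\ge 2$. Let $M$ be the largest linear weight and $\smin$ the
smallest starting exponential penalty. Tang, Sheriff and Wang state a competitive
ratio of $n\log\frac{Mn}{\smin}$ for an algorithm that serves exponential jobs
first. We give a one-page, self-contained proof that this algorithm has ratio at
most $n\lambda$, where $\lambda=\max\{1,\log_x\frac{M}{\smin}\}$. This removes
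the $n$ from their logarithm, and an example shows that the maximum with $1$
cannot be omitted. A few more lines recover their constant $\frac{2x-1}{x-1}$ for
exponential jobs alone, and give the ratio $3\sqrt{M/\smin}+n\lambda$ for their
threshold algorithm whenever the threshold is at most $\sqrt{M\smin}$.
\end{abstract}

\section{Introduction}
In online job scheduling, jobs reach a machine over time, and the machine must
choose which one to work on without seeing later arrivals. Each job is penalized
for its flow time, the time from its release to its completion. The usual penalty
is linear, which suits the background work of an operating system. Interactive
work behaves differently, since a short delay goes unnoticed and a long one is
intolerable. To model both kinds of work, Tang, Sheriff and Wang \cite{tsw} let
some jobs carry linear penalties and others exponential ones. Their main result
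bounds the competitive ratio of a simple preemptive rule that serves the
exponential jobs first.

We give a much shorter proof of that result, for the same algorithm and with a
better bound. The idea is to bound the penalty of one job at a time. An
exponential job pays no more than some single job pays in the optimal schedule.
A linear job pays no more than the whole optimal penalty, plus a logarithmic
multiple of its own weight for each exponential job. The theorem is the sum of
these inequalities.

\section{Related Works}
\subsection{Online Variable-Weight Scheduling with Preempting}
The model, the algorithms and the notion of a job's potential all come from
\cite{tsw}, which contains the only earlier proof that we know. The authors split
their analysis into four cases, according to the types of the delaying job and the
delayed job. Most of the work goes into exponential jobs that delay each other.
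An induction on time, with three subcases, compares the largest potentials in two
schedules. Jobs are then collected into groups whose penalties form geometric
series, and a second induction with an exchange argument matches these groups to
peaks of the optimal schedule.

We need neither induction, and no groups, peaks or exchanges. We keep two of
their ideas. One is that an exponential job longer than a logarithm can pay for
the delay it causes. The other is the geometric series, which we use only after
the main theorem has been proved. No lemma of \cite{tsw} is assumed.

\subsection{Scheduling in a Hard-Real-Time Environment}
Liu and Layland \cite{ll} and Horn \cite{horn} study the rule that runs the job
with the earliest deadline. Mok \cite{mok} shows that running the job with the
least laxity (time to the deadline minus remaining work) also meets all deadlines
on one machine whenever this is possible. The ordering of exponential jobs in
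\cite{tsw} is exactly the least-laxity rule, if a job with release time $r_i$ and
starting penalty $s_i$ is given the deadline $r_i-\log_x s_i$.

Our one lemma adapts the busy-interval argument that is standard in this
literature. Without its middle term, the lemma is the classical fact that least
laxity minimizes the maximum lateness. We prove it from scratch. Splitting a flow
time into the delays caused by individual jobs, as we do for linear jobs, is also
standard; see Motwani, Phillips and Torng \cite{mpt}.

\subsection{Online Scheduling with General Cost Functions}
Im, Moseley and Pruhs \cite{imp} and Etesami \cite{etesami} treat much broader
classes of penalties by giving the online algorithm a faster machine than the
optimal schedule has. Here, as in \cite{tsw}, the two machines have equal speed.

\section{Description \& Analysis}
Time is divided into unit steps, and step $t$ is the interval $[t,t+1)$. The
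machine runs at most one job in each step and may preempt between steps. Job $i$
becomes known at an integer release time $r_i$ and has an integer length
$p_i\ge1$. It is \emph{active} in step $t$ if $r_i\le t<C_i$, where $C_i$ is its
completion time. The $n$ jobs are split into a set $L$ of linear jobs and a set
$E$ of exponential jobs, with penalties
\[
 P_i=w_i(C_i-r_i)\quad(i\in L),\qquad\qquad P_i=s_i\,x^{C_i-r_i}\quad(i\in E).
\]
Here $w_i,s_i>0$ and $x\ge2$, and the goal is to minimize $\sum_iP_i$. Put
\[
 M=\max_{i\in L}w_i,\qquad \smin=\min_{i\in E}s_i,\qquad
 \lambda=\max\Bigl\{1,\ \log_x\frac{M}{\smin}\Bigr\},
\]
with $\lambda=1$ if $L$ or $E$ is empty.

The symbols $C_i,P_i$ refer to the algorithm, and $C_i^*,P_i^*$ to a fixed optimal
offline schedule. The optimal penalty is $\OPT=L^*+E^*$, where
$L^*=\sum_{i\in L}P_i^*$ and $E^*=\sum_{i\in E}P_i^*$. An algorithm is
$c$-competitive if $\sum_iP_i\le c\cdot\OPT$ on every instance.

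\subsection{Na\"ive Algorithm}
For comparison, we recall from \cite{tsw} why it is not enough to run the job with
the largest weight $w_i$ or current penalty $s_ix^{t-r_i}$. Let $M>\smin$ and
$d=\lceil\log_x(M/\smin)\rceil$. At time $0$, release a linear job of weight $M$
and length $d$, and an exponential job of starting penalty $\smin$ and length $T$.
The na\"ive rule finishes the linear job first and pays at least $Mx^T$. The other
order costs $\smin x^T+M(T+d)$. Letting $T$ grow shows that the ratio is at least
$M/\smin$.

\subsection{The Exponential-First Algorithm}
Let $p_i(t)$ be $p_i$ minus the work that the algorithm has done on job $i$ by
time $t$. The \emph{potential} of an exponential job is
\[
 \phi_i(t)=s_i\,x^{\,t+p_i(t)-r_i}.
\]
For an active job, this is what it would pay if it ran without interruption from
time $t$. We keep using the formula after the job has finished. Thus
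$\phi_i(C_i)=P_i$, and for all $t\ge r_i$,
\begin{equation}\label{eq:growth}
 \phi_i(t+1)=
 \begin{cases}
  \phi_i(t)&\text{if $i$ runs in step $t$,}\\
  x\,\phi_i(t)&\text{otherwise.}
 \end{cases}
\end{equation}
In each step, the \emph{exponential-first algorithm} \cite[Section 4]{tsw} runs an
active exponential job of largest potential. If there is none, it runs an active
linear job of largest weight. Ties are broken arbitrarily.

\medskip\noindent\textbf{Main theorem.}
\emph{With integer release times, positive integer lengths and $x\ge2$, the
exponential-first algorithm is $n\lambda$-competitive.}
\medskip

We bound the penalty of a single job $j$, in two cases.

\subsubsection*{Case 1: $j$ Is Exponential}
This case is the \textbf{witness lemma}: \emph{for every $j\in E$ there is a job
$i\in E$, called a witness of $j$, such that}
\begin{equation}\label{eq:witness}
 P_j\le\phi_i(C_j)\le P_i^*.
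\end{equation}

\begin{proof}
Write $C=C_j$, and call an exponential job $i$ \emph{heavy} if $\phi_i(C)\ge P_j$.
The job $j$ is heavy and runs in step $C-1$. Let $[u,C)$ be the longest interval
ending at $C$ in which the algorithm runs a heavy job in every step, and let $S$
be the set of jobs it runs there.

(a) \emph{No job of $S$ is released before $u$.} Suppose that $i\in S$ has
$r_i<u$. Then $i$ is active in step $u-1$, so in that step the algorithm runs an
exponential job $k$ with $\phi_k(u-1)\ge\phi_i(u-1)$. By the choice of $u$, the
job $k$ is not heavy. Hence $k$ runs exactly once in $[u-1,C)$, while $i$ runs at
least once. Now \eqref{eq:growth} gives $\phi_k(C)\ge\phi_i(C)\ge P_j$, so $k$ is
heavy, a contradiction.

(b) \emph{Some job of $S$ is a witness.} Bringing the remaining work of every
$i\in S$ down to $p_i(C)$ takes at least $C-u$ units of work, because the
algorithm spent all of $[u,C)$ on $S$. By (a), the optimal schedule cannot start
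this work before $u$. So in that schedule, some $i\in S$ first reaches remaining
work $p_i(C)$ at time $C$ or later. Then $C_i^*\ge C+p_i(C)$, which says that
$P_i^*\ge\phi_i(C)$. Since $i$ is heavy, \eqref{eq:witness} follows.
\end{proof}

\subsubsection*{Case 2: $j$ Is Linear}
We claim that every $j\in L$ satisfies
\begin{equation}\label{eq:linear}
 P_j\le\OPT+\lambda|E|\,w_j.
\end{equation}

\begin{proof}
The machine is busy whenever $j$ is active. So $P_j$ is at most the sum of
$w_jp_i$ over the jobs $i$ that run during this time, including $j$ itself. If
such a job $i$ is linear, then $w_i\ge w_j$, and so $w_jp_i\le w_ip_i\le P_i^*$.
If it is exponential, we use $w_jx^{-\lambda}\le\smin$ and the inequality
$y\le x^y$, which holds for all real $y$ when $x\ge2$:
\[
 w_jp_i=\lambda w_j+w_j(p_i-\lambda)
 \le\lambda w_j+w_jx^{p_i-\lambda}
 \le\lambda w_j+s_ix^{p_i}
 \le\lambda w_j+P_i^*.
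\]
Summing over $i$ gives \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of the main theorem]
By \eqref{eq:witness}, each exponential job pays at most $E^*$. Also
$\sum_{j\in L}w_j\le L^*$, because every length is at least $1$. With
\eqref{eq:linear} and $\lambda\ge1$, we get
\[
 \sum_jP_j\le|E|\,E^*+|L|\,\OPT+\lambda|E|\,L^*
 \le\bigl(|L|+\lambda|E|\bigr)\OPT\le n\lambda\,\OPT.\qedhere
\]
\end{proof}

The theorem implies the ratio $n\log_x\frac{Mn}{\smin}$ of \cite{tsw} whenever
that logarithm is at least $1$. Their analysis already treats the logarithm as
large, since their Case 3 discards an additive $1$ next to it. Some such
convention is necessary. For any $M$ and $\smin$, release at time $0$ an
exponential job of length $1$, a linear job of weight $M$ and length $T$, and
$n-2$ linear jobs of weight $(1-\varepsilon)M$ and length $1$. The algorithm pays
at least $(1-\varepsilon)(n-1)MT$, while running the long job last costs
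$MT+O(1)$ as $T\to\infty$. So the ratio is at least $n-1$, however small
$M/\smin$ is.

The factor $\lambda$ is also needed for this algorithm. Let $q$ be a positive
integer. Release a linear job of length $1$ and weight $M=x^{q^2+q}$ at time $0$,
and $n-1$ exponential jobs of length $q^2$ and starting penalty $1$ at times
$0,q^2,2q^2,\dots$. The algorithm pays at least $(n-1)q^2M$, while running the
linear job first costs $M+(n-1)x^{q^2+1}$. For fixed $n\ge2$ and $q\to\infty$, the
ratio is at least $(1-o(1))(n-1)\lambda$.

\subsection{A Constant Ratio for the Exponential Jobs}\label{sec:constant}
The middle term of \eqref{eq:witness} gives the constant stated in
\cite[Case 1]{tsw}. We claim that
\begin{equation}\label{eq:constant}
 \sum_{j\in E}P_j\le\frac{2x-1}{x-1}\,E^*.
\end{equation}
In particular, the algorithm is $\frac{2x-1}{x-1}$-competitive when all jobs are
exponential.

\begin{proof}
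Assign each $j\in E$ to one of its witnesses, and fix $i\in E$. List the jobs
$j\ne i$ assigned to $i$ in order of completion. Step $C_j-1$ is used by $j$ and
not by $i$, so by \eqref{eq:growth} each value $\phi_i(C_j)$ in the list is at
least $x$ times the previous one. By \eqref{eq:witness}, all these values are at
most $P_i^*$, and the listed jobs together pay at most
$(1+x^{-1}+x^{-2}+\cdots)P_i^*=\frac{x}{x-1}P_i^*$. If $i$ is assigned to itself,
it adds at most $P_i^*$. Summing over $i$ gives \eqref{eq:constant}.
\end{proof}

\section{A Minor Modification to the Algorithm}
The \emph{threshold algorithm} of \cite[Section 3.2]{tsw} has a parameter
$\theta\ge0$ and differs in one respect. If a linear job is active and no active
exponential job has potential above $\theta$, it runs an active linear job of
largest weight. We claim that, on instances with jobs of both types, its
competitive ratio is at most
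\begin{equation}\label{eq:threshold}
 \frac{2x-1}{x-1}\cdot\frac{\theta}{\smin}+n\lambda.
\end{equation}

\begin{proof}
Active exponential jobs have potential above $\smin$. So if $\theta\le\smin$, the
algorithm is unchanged and the main theorem applies. Otherwise put
$\delta=\log_x(\theta/\smin)>0$, and follow the proof of the witness lemma.

In part (a), suppose that $i\in S$ has $r_i<u$. If step $u-1$ runs an exponential
job, we reach the same contradiction. If it runs a linear job, then
$p_i(u-1)\ge1$ gives
\[
 \smin x^{u-r_i}\le\phi_i(u-1)\le\theta.
\]
So no job of $S$ is released before $u-\delta$. In part (b), the optimal schedule
still needs at least $C-u$ units of work, and cannot start them before $u-\delta$.
Hence some $i\in S$ has $C_i^*\ge C-\delta+p_i(C)$, and \eqref{eq:witness} becomes
\[
 P_j\le\phi_i(C_j)\le x^{\delta}P_i^*.
\]
The proof in Section~\ref{sec:constant}, with $x^\delta P_i^*$ in place of
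$P_i^*$, shows that the exponential jobs pay at most
$\frac{2x-1}{x-1}x^\delta E^*$. The proof of \eqref{eq:linear} applies unchanged,
so the linear jobs pay at most $|L|\,\OPT+\lambda|E|\,L^*\le n\lambda\,\OPT$.
\end{proof}

Since $\frac{2x-1}{x-1}\le3$, every threshold $\theta\le\sqrt{M\smin}$ gives a
ratio of at most
\[
 3\sqrt{\frac{M}{\smin}}+n\lambda,
\]
compared with $4\sqrt{M/\smin}+n\log\frac{Mn}{\smin}$ in \cite{tsw}. The value
$\sqrt{M\smin}$ is the one that appears in the calculation of their Case 4. Their
description of the algorithm uses $\theta=\sqrt{M/\smin}$ instead, which our
condition covers when $\smin\ge1$.

With that second threshold, the stated ratio can fail when $\smin<1$. Let
$M=\smin=x^{-a}$ for a positive integer $a$, so that $\theta=1$. At time $0$,
release one linear job of length $a$, and $a$ exponential jobs of length $1$ and
starting penalty $\smin$. The algorithm finishes the linear job first, and its
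last exponential job pays $x^a$. Running the exponential jobs first costs
$x^{-a}(x+\dots+x^a+2a)\le4$. The ratio is therefore at least $x^{n-1}/4$. This
does not affect the main theorem, whose algorithm has no threshold.

\section{Conclusion \& Further Research}
In the unit-step model with base $x\ge2$, one busy interval and the inequality
$y\le x^y$ show that the exponential-first algorithm of Tang, Sheriff and Wang is
$n\max\{1,\log_x\frac{M}{\smin}\}$-competitive. A geometric series then gives
their constant for exponential jobs, and allowing slightly earlier releases in the
busy interval handles their threshold algorithm.

Our examples show that neither the factor $n$ nor the logarithm can be removed for
the exponential-first algorithm, so a substantially better ratio requires a
different rule. For linear jobs alone, ratios logarithmic in the spread of the
weights are known \cite{at}. It would be interesting to combine such an algorithm
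with the ordering by potential and obtain a guarantee that does not depend on $n$.

\end{document}
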